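# A Short Proof for the Modified Excessive Gap Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Xia's convergence theorem [9, Theorem 4.1] for Nesterov's excessive gap Method 1. The problems considered are convex-concave, with a bilinear coupling and two convex terms having Lipschitz continuous gradients. The theorem states that every iterate satisfies the excessive gap condition, and that the duality gap is $O(1/k)$ if the prox-functions are bounded at the best responses to the iterates. Here one inequality covers the starting point and all primal and dual steps, and one line verifies its hypothesis. The method and the constants are unchanged. An appendix gives a short derivation of Xia's succinct dual of the conic least squares problem under the Primal Range-Space Condition.

**Keywords:** Excessive gap technique, Smoothing, Gradient mapping, Duality gap, Conic least squares problem.

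**Mathematics Subject Classification (MSC2010):** 90C25, 90C47, 90C06.

## 1 Introduction

The excessive gap technique of Nesterov [2] solves structured non-smooth convex problems to accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. The convergence analysis of its Method 1 assumes that the smooth terms of the problem are affine. Xia [9] removed this restriction, in order to apply the method to conic least squares problems.

Let $Q_1$ and $Q_2$ be non-empty closed convex sets in finite-dimensional normed spaces $E_1$ and $E_2$, and let $H:E_1\to E_2^*$ be linear with operator norm $\|H\|$. Let $\hat f$ on $Q_1$ and $\hat\psi$ on $Q_2$ be convex functions whose gradients have Lipschitz constants $L_1\ge0$ and $L_2\ge0$. Denote

$$S(x,u)=\hat f(x)+\langle Hx,u\rangle-\hat\psi(u).$$

The primal-dual pair is

$$\min_{x\in Q_1}\Big\{f(x)=\max_{u\in Q_2}S(x,u)\Big\},\qquad \max_{u\in Q_2}\Big\{\psi(u)=\min_{x\in Q_1}S(x,u)\Big\}.\tag{1.1}$$

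Solutions of the inner problems, the best responses, are written $u(x)$ and $x(u)$.

For $i=1,2$, let $\phi_i$ be a prox-function of $Q_i$: it is continuous, strongly convex with parameter $\sigma_i>0$, and has minimum value $0$. Let $x^c$ be the minimizer of $\phi_1$. For $\mu_1,\mu_2>0$, the smoothed objectives are

$$f_{\mu_2}(x)=\max_{u\in Q_2}\{S(x,u)-\mu_2\phi_2(u)\},\qquad \psi_{\mu_1}(u)=\min_{x\in Q_1}\{S(x,u)+\mu_1\phi_1(x)\},\tag{1.2}$$

with unique solutions $u_{\mu_2}(x)$ and $x_{\mu_1}(u)$. A pair $(\bar x,\bar u)\in Q_1\times Q_2$ satisfies the *excessive gap condition* if

$$f_{\mu_2}(\bar x)\le\psi_{\mu_1}(\bar u).\tag{1.3}$$

Evaluating (1.2) at the best responses, whenever they exist, shows that (1.3) implies

$$0\le f(\bar x)-\psi(\bar u)\le\mu_1\phi_1(x(\bar u))+\mu_2\phi_2(u(\bar x)).\tag{1.4}$$

The task is therefore to keep (1.3) valid while $\mu_1$ and $\mu_2$ decrease.

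Theorem 4.1 of [9] does this for two sets of smoothness parameters. Its proof rests on three results of Nesterov: the smoothing theorem [3, Theorem 1], a lemma for the starting point [2, Lemma 4.1], and a theorem for the step [2, Theorem 4.2]. It adds one lemma that checks the step condition in four cases, and another that checks the starting condition. The start and the step are also treated separately in [4, §6.2] and, for a decomposition method, in [5, Lemma 4 and Theorem 1]. A recent account of the technique is [1, §10.3].

This paper proves the same theorem without invoking any of these results. The argument is shorter for three reasons.

1. *The start needs no proof of its own.* The usual step condition contains $\tau^2/(1-\tau)$, where $\tau$ is the step length, and so excludes $\tau=1$. Stated in terms of the smoothness parameter *after* the step, the estimate allows $\tau=1$, and that case is the starting point.
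2. *The four cases disappear.* In these terms the step condition follows from one observation: the step length is at most each of the two normalized smoothness parameters.
3. *The smoothing theorem is not needed.* Only a quadratic upper bound on $f_{\mu_2}$ is used, and completing a square gives it. Neither Danskin's theorem nor Lipschitz continuity of $u_{\mu_2}$ enters.

The individual estimates are not new. Those in Lemma 2.2 come from Nesterov's proof of [2, Theorem 4.2], and are arranged here as upper bounds at a test point, in the manner of Tseng [8]. Lemma 2.1 is the standard argument that the conjugate of a strongly convex function is smooth. Recursions for a smoothed gap appear in [6, 7], and a first step of length $1$ appears in [7, 8]; those papers treat other algorithms. The contribution of this paper is the single estimate (2.6) for all steps of Method 1, together with the verification (3.9).

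The paper proceeds as follows. In §2, the estimate for one step is proved. In §3, the method is stated and the theorem is deduced. In Appendix A, which is independent of the rest, the succinct dual form of [9] is derived.

## 2 The Gradient Step

This section bounds the smoothed objective in §§2.1 and estimates one step in §§2.2.

**Some notations.** As in [9], denote

$$L_1(f_{\mu_2})=L_1+\frac{\|H\|^2}{\mu_2\sigma_2},\qquad L_2(\psi_{\mu_1})=L_2+\frac{\|H\|^2}{\mu_1\sigma_1}.\tag{2.1}$$

Two elementary facts are used. The first is the usual bound for a convex function with a Lipschitz continuous gradient:

$$0\le\hat f(y)-\hat f(x)-\langle\nabla\hat f(x),y-x\rangle\le\tfrac{L_1}{2}\|y-x\|^2,\qquad x,y\in Q_1.\tag{2.2}$$

The second is that if $g$ is strongly convex with parameter $m$ on a convex set $Q$ and has minimizer $p$, then

$$g(x)\ge g(p)+\tfrac m2\|x-p\|^2,\qquad x\in Q.\tag{2.3}$$

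Indeed, $g(p)\le(1-\theta)g(p)+\theta g(x)-\frac m2\theta(1-\theta)\|x-p\|^2$ for $0<\theta<1$; subtract $g(p)$, divide by $\theta$ and let $\theta\to0$.

### 2.1 The Quadratic Bound

**Lemma 2.1.** *Let $\mu_2>0$, $\hat x\in Q_1$, $\hat u=u_{\mu_2}(\hat x)$ and $L=L_1(f_{\mu_2})$. Define the affine function*
$$\ell(y)=f_{\mu_2}(\hat x)+\langle\nabla\hat f(\hat x)+H^*\hat u,\;y-\hat x\rangle .$$
*Then for all $y\in Q_1$,*

$$\ell(y)\le S(y,\hat u)-\mu_2\phi_2(\hat u)\le f_{\mu_2}(y)\le\ell(y)+\tfrac L2\|y-\hat x\|^2.\tag{2.4}$$

*Proof.* The first inequality is the convexity of $\hat f$, and the second is definition (1.2). For the third, put $d=y-\hat x$. Apply (2.3) to the problem solved by $\hat u$, and (2.2) to $\hat f$. For every $u\in Q_2$, this gives

$$\begin{aligned}
S(y,u)-\mu_2\phi_2(u)&=\big[S(\hat x,u)-\mu_2\phi_2(u)\big]+\big[\hat f(y)-\hat f(\hat x)\big]+\langle Hd,u\rangle\\
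&\le\ell(y)+\tfrac{L_1}{2}\|d\|^2+\langle Hd,u-\hat u\rangle-\tfrac{\mu_2\sigma_2}{2}\|u-\hat u\|^2 .
\end{aligned}$$

The last two terms sum to at most $\|H\|^2\|d\|^2/(2\mu_2\sigma_2)$. ∎

The outer bounds in (2.4) identify the gradient used by the method: $\nabla f_{\mu_2}(\hat x)=\nabla\hat f(\hat x)+H^*\hat u$. Nesterov's gradient mapping is thus a minimizer of the upper bound:

$$T_{\mu_2}(\hat x)\in\arg\min_{y\in Q_1}\Big\{\ell(y)+\tfrac L2\|y-\hat x\|^2\Big\}.\tag{2.5}$$

If there are several minimizers, any one may be taken.

### 2.2 The Estimate for One Step

In the next lemma, $\mu_1$ is the value of the parameter after the step.

**Lemma 2.2.** *Let $0<\tau\le1$ and $\mu_1,\mu_2>0$ satisfy $\tau^2L_1(f_{\mu_2})\le\mu_1\sigma_1$. Given $(\bar x,\bar u)\in Q_1\times Q_2$, let $p$ minimize*
$$M(x)=(1-\tau)S(x,\bar u)+\mu_1\phi_1(x)$$
*over $Q_1$, and set*
$$\hat x=(1-\tau)\bar x+\tau p,\qquad x_+=T_{\mu_2}(\hat x),\qquad u_+=(1-\tau)\bar u+\tau u_{\mu_2}(\hat x).$$
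*Then*

$$f_{\mu_2}(x_+)-\psi_{\mu_1}(u_+)\le(1-\tau)f_{\mu_2}(\bar x)-M(p).\tag{2.6}$$

*Proof.* Let $\ell$, $\hat u$ and $L$ be as in Lemma 2.1, and let $\delta$ be the right-hand side of (2.6). For $x\in Q_1$, the point $y=(1-\tau)\bar x+\tau x$ lies in $Q_1$, and $y-\hat x=\tau(x-p)$. Hence

$$\begin{aligned}
f_{\mu_2}(x_+)&\le\ell(y)+\tfrac L2\|y-\hat x\|^2&&\text{by (2.4), (2.5)}\\
&=(1-\tau)\ell(\bar x)+\tau\ell(x)+\tfrac{\tau^2L}{2}\|x-p\|^2&&\text{as $\ell$ is affine}\\
&\le(1-\tau)f_{\mu_2}(\bar x)+\tau S(x,\hat u)+\tfrac{\mu_1\sigma_1}{2}\|x-p\|^2&&\text{by (2.4), $\phi_2\ge0$, $\tau^2L\le\mu_1\sigma_1$}\\
&\le\delta+M(x)+\tau S(x,\hat u)&&\text{by (2.3) for $M$}\\
&\le\delta+S(x,u_+)+\mu_1\phi_1(x)&&\text{as $S(x,\cdot)$ is concave.}
\end{aligned}$$

Minimizing over $x\in Q_1$ gives (2.6). ∎

## 3 Excessive Gap Method

This section recalls the method and its parameters in §§3.1, and proves the theorem in §§3.2.

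### 3.1 The Method and Its Parameters

Given constants $c_1,c_2>0$, the smoothness parameters are

$$\mu_{i,k}=\frac{\lambda_{i,k}\,c_i}{\sigma_i},\qquad(\lambda_{1,k},\lambda_{2,k})=\begin{cases}\big(\frac2{k+1},\frac2{k+2}\big),&k\text{ even},\\[3pt]\big(\frac2{k+2},\frac2{k+1}\big),&k\text{ odd}.\end{cases}\tag{3.1}$$

Let $\tau_k=\frac2{k+3}$. Since $(1-\tau_k)\frac2{k+1}=\frac2{k+3}$, passing from $k$ to $k+1$ multiplies $\mu_1$ by $1-\tau_k$ when $k$ is even, and $\mu_2$ by $1-\tau_k$ when $k$ is odd. The other parameter stays fixed.

> **Modified Excessive Gap Method 1** ([2], [9, §4.1])
>
> 1. Start from $\bar x_0=T_{\mu_{2,0}}(x^c)$ and $\bar u_0=u_{\mu_{2,0}}(x^c)$.
> 2. For $k\ge0$:
>
>    (a) If $k$ is even, take the primal step
>    $$\hat x_k=(1-\tau_k)\bar x_k+\tau_kx_{\mu_{1,k}}(\bar u_k),\quad\bar x_{k+1}=T_{\mu_{2,k}}(\hat x_k),\quad\bar u_{k+1}=(1-\tau_k)\bar u_k+\tau_ku_{\mu_{2,k}}(\hat x_k).$$
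>
>    (b) If $k$ is odd, take the dual step, which is step (a) with the roles of $x$ and $u$ exchanged.

The exchange swaps $\hat f$ with $\hat\psi$ and the indices $1$ with $2$, and replaces $H$ by $-H^*$. It turns $S$ into $-S$ and $(f_{\mu_2},\psi_{\mu_1})$ into $(-\psi_{\mu_1},-f_{\mu_2})$. Thus it preserves the assumptions, the norm $\|H\|$ and the difference $f_{\mu_2}(\bar x)-\psi_{\mu_1}(\bar u)$.

For $D_x,D_u>0$, denote

$$\rho=\sqrt{\frac{\sigma_1D_u}{\sigma_2D_x}},\qquad R=\sqrt{\frac{D_xD_u}{\sigma_1\sigma_2}}=\frac{\rho D_x}{\sigma_1}=\frac{D_u}{\rho\sigma_2}.\tag{3.2}$$

The two choices in [9] are the following.

1. Parameter set 1:
$$c_1=\rho\|H\|+L_1,\qquad c_2=\|H\|/\rho+L_2.\tag{3.3}$$

2. Parameter set 2:
$$c_1=\rho t,\quad c_2=t/\rho,\quad t=\max\left\{\frac{L_1}{2\rho}+\sqrt{\frac{L_1^2}{4\rho^2}+\|H\|^2},\ \ \frac{\rho L_2}{3}+\sqrt{\frac{\rho^2L_2^2}{9}+\|H\|^2}\right\}.\tag{3.4}$$

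The constants $c_1,c_2$ must be positive for (2.1) to be defined; this is automatic when $H\ne0$.

**Remark.** The copy of [9] consulted here places the factors $\sigma$, $\sigma_1$, $D_x$, $D_u$ and $t$ inconsistently among its formulas (4.3), (4.4) and Theorem 4.1. The forms used here reduce to Nesterov's parameters and bound when $L_1=L_2=0$, as [9] intends. The $\phi$ and $\sigma$ of [9] are written $\phi_2$ and $\sigma_2$.

### 3.2 Convergence

**Theorem 3.1.** (cf. [9, Theorem 4.1]) *Let $\{(\bar x_k,\bar u_k)\}$ be the iterates of the above method for the pair (1.1), with constants $c_1,c_2>0$ such that*

$$L_1+\frac{\|H\|^2}{c_2}\le c_1,\qquad\frac{L_2}{2}+\frac{\|H\|^2}{c_1}\le c_2.\tag{3.5}$$

*Both parameter sets satisfy (3.5). For every $k\ge0$, the pair $(\bar x_k,\bar u_k)$ satisfies the excessive gap condition (1.3) with parameters $\mu_{1,k},\mu_{2,k}$. If the best responses to this pair exist and satisfy $\phi_1(x(\bar u_k))\le D_x$ and $\phi_2(u(\bar x_k))\le D_u$, then*

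$$0\le f(\bar x_k)-\psi(\bar u_k)\le\frac2{k+1}\Big(\frac{c_1D_x}{\sigma_1}+\frac{c_2D_u}{\sigma_2}\Big).\tag{3.6}$$

*In particular,*

- *for parameter set 1,*
$$f(\bar x_k)-\psi(\bar u_k)\le\frac2{k+1}\left(2\|H\|\sqrt{\frac{D_xD_u}{\sigma_1\sigma_2}}+\frac{L_1D_x}{\sigma_1}+\frac{L_2D_u}{\sigma_2}\right);\tag{3.7}$$

- *for parameter set 2,*
$$f(\bar x_k)-\psi(\bar u_k)\le\frac{4t}{k+1}\sqrt{\frac{D_xD_u}{\sigma_1\sigma_2}}.\tag{3.8}$$

*Proof.* Count the start as a primal step of length $1$. Then for every $k\ge0$, the pair $(\bar x_k,\bar u_k)$ is produced by a step of length $\tau=\frac2{k+2}$. By (3.1), $\tau\le\lambda_{1,k}$ and $\tau\le\lambda_{2,k}$. Therefore, by (3.5),

$$\tau^2L_1(f_{\mu_{2,k}})=\tau\Big(\tau L_1+\frac{\tau}{\lambda_{2,k}}\cdot\frac{\|H\|^2}{c_2}\Big)\le\tau c_1\le\mu_{1,k}\sigma_1.\tag{3.9}$$

A dual step has $\tau\le\frac12$, so (3.9) also holds for it with the roles exchanged. Hence Lemma 2.2 applies to every step, with parameters $\mu_{1,k}$ and $\mu_{2,k}$.

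Denote $\Delta_k=f_{\mu_{2,k}}(\bar x_k)-\psi_{\mu_{1,k}}(\bar u_k)$. For $k=0$, apply the lemma with $\tau=1$ and any $(\bar x,\bar u)$. Then $M=\mu_{1,0}\phi_1$, $p=x^c$ and $(x_+,u_+)=(\bar x_0,\bar u_0)$, so (2.6) reads $\Delta_0\le0$.

For a later primal step, take $(\bar x,\bar u)=(\bar x_{k-1},\bar u_{k-1})$. Since $\mu_{1,k}=(1-\tau)\mu_{1,k-1}$ and $\mu_{2,k}=\mu_{2,k-1}$, we have

$$M=(1-\tau)\big[S(\cdot,\bar u_{k-1})+\mu_{1,k-1}\phi_1\big],\qquad p=x_{\mu_{1,k-1}}(\bar u_{k-1}),\qquad(x_+,u_+)=(\bar x_k,\bar u_k).$$

So (2.6) reads $\Delta_k\le(1-\tau)\Delta_{k-1}$, and by symmetry the same holds for a dual step. Thus $\Delta_k\le0$ for all $k$, which is (1.3). Bound (3.6) follows from (1.4) and $\lambda_{i,k}\le\frac2{k+1}$.

It remains to substitute the two parameter sets. For (3.3), we have $\|H\|^2/c_2\le\rho\|H\|$ and $\|H\|^2/c_1\le\|H\|/\rho$, which gives (3.5). For (3.4), the definition of $t$ gives

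$$t\ge\frac{L_1}{\rho}+\frac{\|H\|^2}{t},\qquad t\ge\frac{2\rho L_2}{3}+\frac{\|H\|^2}{t}.$$

Multiplying the first inequality by $\rho$ and dividing the second by $\rho$ gives (3.5). In view of (3.2), bound (3.6) becomes (3.7) and (3.8) respectively. ∎

**Remark.** As in [9], the sets $Q_1,Q_2$ may be unbounded and the norms need not be Euclidean. Condition (3.5) also admits a smaller constant than (3.3): one may take $c_2=\|H\|/\rho+L_2/2$ when this is positive, which halves the last term in (3.7).

## A The Succinct Dual Form

The other part of [9] eliminates the equality multiplier from the dual of the conic least squares problem

$$\min_x\ \|Ax-b\|^2\quad\text{s.t.}\quad Ex=e,\quad Gx\le h,\quad Jx-d\in\mathcal K.\tag{A.1}$$

Here the norms are Euclidean, $J$ selects the conic variables, and $\mathcal K$ is a closed convex cone with dual cone $\mathcal K^*$. For $v\ge0$ and $z\in\mathcal K^*$, put $s=J^*z-G^*v$. The Lagrange function is

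$$\Lambda(x,y,v,z)=\|Ax-b\|^2+\langle y,Ex-e\rangle-\langle s,x\rangle-\langle h,v\rangle+\langle d,z\rangle .$$

Write $\mathcal R(A)$ for the range of $A$ and $A^\dagger$ for its Moore-Penrose inverse. Recall that $AA^\dagger$ and $A^\dagger A=A^*A^{\dagger*}$ are the orthogonal projections onto $\mathcal R(A)=\mathcal R(A^{\dagger*})$ and $\mathcal R(A^*)=\mathcal R(A^\dagger)$ respectively. The Primal Range-Space Condition of [9] requires $E^*y-s\in\mathcal R(A^*)$ for all $y$, $v\ge0$ and $z\in\mathcal K^*$. Denote

$$B=EA^\dagger,\qquad P=(I-B^\dagger B)A^{\dagger*},\qquad r=B^\dagger(e-Bb),\qquad x_0=A^\dagger(b+r),$$

$$F(z,v)=\tfrac14\|Ps\|^2+\langle x_0,s\rangle+\langle h,v\rangle-\langle d,z\rangle .$$

**Theorem A.1.** (cf. [9, Theorem 2.1]) *Assume the Primal Range-Space Condition and $e\in\mathcal R(B)$. Then for all $v\ge0$ and $z\in\mathcal K^*$,*

$$\max_y\min_x\Lambda(x,y,v,z)=\|Ax_0-b\|^2-F(z,v),$$

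*so the Lagrange dual of (A.1) amounts to minimizing $F$ over these $(z,v)$. If some point $x=x_0+P^*w$ satisfies $Gx\le h$ and $Jx-d\in\mathcal K$, then the infimum of $F$ is finite.*

*Proof.* The assumptions give $Ex_0=e$, $E^*y=A^*B^*y$ and $s=A^*A^{\dagger*}s$. Also $A^*(Ax_0-b)=A^*r$. Expanding around $x_0$,

$$\Lambda(x_0+\xi,y,v,z)=\Lambda(x_0,0,v,z)+\|A\xi\|^2+\langle g,A\xi\rangle,\qquad g=2r+B^*y-A^{\dagger*}s.$$

Since $r\in\mathcal R(B^*)\subseteq\mathcal R(A)$, we have $g\in\mathcal R(A)$. So the last two terms have minimum $-\frac14\|g\|^2$ over $\xi$. As $y$ varies, $2r+B^*y$ runs through $\mathcal R(B^*)$, so the least value of $\|g\|$ is $\|Ps\|$. This proves the identity.

For $x=x_0+P^*w$ as in the statement,

$$F(z,v)=\big\|\tfrac12Ps-w\big\|^2-\|w\|^2+\langle z,Jx-d\rangle+\langle v,h-Gx\rangle\ge-\|w\|^2 .$$

Together with $F(0,0)=0$, this shows that the infimum is finite. ∎

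The constraint qualification assumed in [9] is not needed for this reformulation. Its role is to ensure strong duality with (A.1).
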